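# Spectral statistics of chiral Gaussian ensembles at fixed disorder: every repulsion index occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondal and Shukla argued that one complexity parameter carries multi-parametric chiral Gaussian ensembles from Poisson to Wigner–Dyson statistics. We show that this fails when complex means are allowed. Take i.i.d. on-site disorder with bounded density and finite mean, and a compact energy interval near which that density is positive and continuous. We construct deterministic complex hopping of bounded range and size, on subsets of $\mathbb Z^2$ with $N$ sites, whose levels form a picket fence throughout the interval. Adding an arbitrarily slowly growing number of weak bonds produces the Sine$_\beta$ process at a prescribed energy, for any $\beta\ge0$. The disorder does not decay, the limiting level density is unchanged, and the eigenfunctions near that energy occupy $N^{1-o(1)}$ sites. For exponential disorder these models give chiral Gaussian ensembles with index $\nu\asymp N$. Their ensemble complexity parameters agree asymptotically, and their spectral complexity parameters diverge if the localization volume is taken to be the occupied volume.

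## I. Introduction

The level statistics of a disordered Hamiltonian are usually predicted from its symmetry class and the extent of its eigenfunctions. Mondal and Shukla [1] proposed a quantitative form of this rule for chiral Gaussian ensembles with arbitrary means and variances. In their formulation, ensembles with the same symmetry and initial condition lie on a single curve, labelled by a spectral complexity parameter $\Lambda_e$. The curve starts at Poisson statistics and ends, as $\Lambda_e\to\infty$, at the chiral GOE or GUE. Their numerical data are fitted by a repulsion index between $0$ and the Dyson index. The formulation has recently been developed for Wishart ensembles as well [2]. It is natural to ask how much of it can hold in general, and in particular which repulsion indices can occur.

At fixed disorder, Poisson statistics are known in the localized regime [3], and GOE statistics have been obtained on antitrees [4] and random regular graphs [5]. On tori, GOE statistics have been proved for polynomially small disorder [6]. The whole family Sine$_\beta$ has been realized by one-dimensional operators whose disorder decays like $|x|^{-1/2}$, and the picket fence by faster decay [7–9]. For quantum Hall edge states in a spectral gap, Macris [10] proved that the spacings are comparable to the inverse length of the edge. Those states form a vanishing fraction of the spectrum.

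Here we obtain every Sine$_\beta$, including both endpoints, with i.i.d. disorder of fixed strength on every site. The hopping is bounded and of finite range in the plane, and the statistics concern energies with level density of order $N$. To our knowledge, no such model was known for non-classical $\beta$.

The idea is to attach almost all sites, in small independent groups, to a channel that conducts in one direction only. Their scattering phases then add, and the law of large numbers spaces the levels evenly. Weak bonds between distant parts of the channel introduce a controlled amount of backscattering.

Several ingredients are borrowed. The channel is the edge of the Qi–Wu–Zhang insulator [11], and we control its disorder by Aizenman's fractional moment argument [12]. Its Green function turns out to have the form of the Russian doll Hamiltonian, whose exact phase equation is known [13]. The limit is identified by a theorem of Killip and Stoiciu [7].

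Section II states the results and describes the ensembles. Section III derives their spectral statistics. Section IV treats the eigenfunctions and the complexity parameter, and section V concludes. The edge channel is analysed in appendices A and B.

## II. Gaussian ensembles with a prescribed repulsion index

### A. Matrix representation and main result

The ensembles of [1] consist of matrices
$$H=\begin{pmatrix}0&C\\ C^\dagger&0\end{pmatrix},$$
where $C$ is $N\times(N+\nu)$ with independent Gaussian entries. We take
$$C=(B\;\;D),\tag{1}$$
with $B$ a deterministic $N\times\nu$ matrix and $D$ diagonal with i.i.d. standard complex Gaussian entries. The squared positive levels of $H$ are the eigenvalues of $BB^\dagger+DD^\dagger$. This is an Anderson model with exponentially distributed potential, so we work with general Anderson models.

Let $V=\mathrm{diag}(v_x)$ have i.i.d. entries with density $p$. For $0<\beta<\infty$, Sine$_\beta$ denotes the local limit of the circular $\beta$ ensemble, scaled to unit density. It is also the bulk limit of the Gaussian $\beta$ ensemble [9,14]. Sine$_0$ is the Poisson process, and Sine$_\infty$ is the picket fence, a uniform random translate of $\mathbb Z$.

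**Theorem 1.** *Let $p$ be bounded with finite first moment, and positive and continuous near a compact interval $I$. There are a constant $T$, a sequence of sets $\Omega\subset\mathbb Z^2$ with $N=|\Omega|\to\infty$, and deterministic Hermitian matrices $A$ on $\Omega$ with the following property.*

*Fix $E\in I$, $\beta\in[0,\infty]$ and any sequence $\omega_N\to\infty$. There are deterministic Hermitian matrices $A'$, with at most $\omega_N$ nonzero entries, with $\|A'\|\to0$, and with $A'=0$ if $\beta=\infty$, such that the eigenvalues $\lambda_a$ and normalized eigenvectors $\psi_a$ of $W=A+A'+V$ satisfy (i)–(iii).*

*(i) The entries of $A$ and $A'$ are bounded by $T$ and vanish between sites at sup-distance greater than $7$. The empirical eigenvalue distribution tends to $p$ in probability.*

*(ii) The point process $\{Np(E)(\lambda_a-E)\}$ converges in distribution to Sine$_\beta$.*

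*(iii) For all $\epsilon,R>0$,*
$$\mathbb E\sum_{a:\,|\lambda_a-E|\le R/N}\ \sum_{y}|\psi_a(y)|^2\,\mathbf 1\{|\psi_a(y)|^2>N^{-1+\epsilon}\}\longrightarrow0 .$$

Define the *occupied volume* of an eigenfunction as the least number of sites carrying $3/4$ of its weight.

**Corollary 2.** *For every $\beta\in[0,\infty]$ there are chiral ensembles (1), with $\nu\asymp N$, whose unfolded levels near a fixed energy $e>0$ converge to Sine$_\beta$. The entries of $B$ are bounded, and boundedly many are nonzero in each row and column. The dimensions, the variances, the limiting level density and $e$ do not depend on $\beta$. With probability tending to one, all eigenfunctions within $O(1/N)$ of $e$ have occupied volume $N^{1-o(1)}$. The ensemble complexity parameter of [1] is $Y-Y_0=N^{-1+o(1)}$, and its ratio for two values of $\beta$ tends to one.*

### B. Details of the ensembles

**Rings.** Consider the half-plane $\mathbb Z\times\{0,1,\dots\}\times\{1,2\}$, with coordinates $x_1,x_2$ and an orbital label. Let $S\delta_n=\delta_{n+1}$ be the shift in $x_2$. Let $F$ be translation invariant in $x_1$, with symbol
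$$F(q)=\begin{pmatrix}\sin q&S-1+\cos q\\ S^\dagger-1+\cos q&-\sin q\end{pmatrix}.\tag{2}$$
For even $k$ put $\ell=\ell(k)=2\lfloor\log^2k\rfloor+1$ and $L=5k\ell$. The ring $\mathcal R_k$ is obtained by taking $x_1$ modulo $L$ and restricting to $x_2\le\ell$. It carries the hopping $TF$, where $T\ge1$ is a large constant. Its *ports* are the sites $P_j=(5j\ell,0,1)$, $1\le j\le k$. We call $P_{k+1-j}$ the *mirror* of $P_j$.

**Resonators.** Let $k\to\infty$ through even values, and put
$$k_1=2\lfloor\log^5k\rfloor,\qquad r=\lfloor\sqrt{\log k}\rfloor,\qquad t_0=1/\log k .$$
A resonator $Q$ is a ring $\mathcal R_{k_1}$ with a chain attached to each port except $P_1$. Each chain has $r$ sites and hopping $t_0$, and its first site is joined to the port by a bond of strength $1$. The root of $Q$ is $o=P_1$. Its size is $m\sim k_1r\asymp\log^{11/2}k$, and all but $o(m)$ of its sites lie on chains.

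**The matrices $A$ and $A'$.** Take a main ring $\mathcal R_k$. Reserve the ports $P_j$ with $j\le k/2$ a perfect square, together with their mirrors. Join every other port to the root of its own copy of $Q$ by a bond of strength $1$. This defines $A$. We have
$$N\sim km,\qquad |\mathcal R_k|=O(k\ell^2)=o(N),\qquad m^{r}=N^{o(1)}.\tag{3}$$
The matrix $A'$ will consist of *junctions*, meaning bonds that join a reserved port to its mirror.

**Proof of (i).** Identify $x_1$ with $5\ell-x_1$ and forget the orbital. This maps a ring four-to-one onto a rectangle and brings mirror ports together. Drawing the chains perpendicular to the rectangle maps $Q$ at most four-to-one into a band of width less than $\ell(k)$. Turn this band through a right angle and place the root over its port on the main ring.

The whole graph now maps at most twelve-to-one into $\mathbb Z^2$, with all bonds and junctions of length at most one. Replacing each lattice point by a $4\times4$ block gives an embedding with range $7$. Finally, $A+A'$ is the sum of a matrix of rank $o(N)$ and a matrix of norm $o(1)$, so the limiting eigenvalue distribution is that of $V$. ∎

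## III. Spectral statistics

Below, $c$ and $K$ are positive constants that may change from line to line. "With high probability" means with probability tending to one. For a ring $\mathcal R_k$, a quantity is *negligible* if it is $O(e^{-c\ell(k)})$, which is smaller than every power of $k$.

### A. Averaging over one site

Let $W$ be any Hermitian matrix on $n$ sites plus an independent potential $V$, and let $G=(W-\lambda)^{-1}$. For a site $y$, let $\psi^y$ be the vector with $\psi^y(y)=1$ that solves $(W-\lambda)\psi=0$ away from $y$. Let $v_y^*(\lambda)$ be the value of $v_y$ for which it also solves the equation at $y$. Neither depends on $v_y$, and
$$G(y,y)=(v_y-v_y^*)^{-1},\qquad dv_y^*/d\lambda=\|\psi^y\|^2 .$$
Changing variables from $v_y$ to $\lambda$ gives the standard spectral averaging formula, for $f\ge0$:
$$\mathbb E\sum_a|\psi_a(y)|^2f(\lambda_a,V)=\int d\lambda\;\mathbb E\Big[p(v_y^*)\,f(\lambda,V)\big|_{v_y=v_y^*}\Big].\tag{4}$$
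In particular, we have Wegner's bound [15] and a diagonal bound:
$$\mathbb P(\|G\|>u)\le 2\|p\|_\infty n/u,\qquad \mathbb P(|G(y,y)|>u)\le2\|p\|_\infty/u .\tag{5}$$
Shifting $v_y$ by $s$ changes the number of eigenvalues below $\lambda$ only if $v_y$ crosses $v_y^*$. This has probability at most $\|p\|_\infty|s|$. We also use the a priori bound $\mathbb E|G(x,y)|^{1/2}\le K$ of Aizenman and Molchanov [16].

### B. The edge channel

The following lemma is proved in the appendices. It fixes the constant $T$.

**Lemma 3.** *Let $T$ be large enough, depending on $p$ and $I$. For each $E\in I$ there is a random variable $z=1/(v-\Sigma)$, where $v$ has density $p$, $\Sigma$ is independent of $v$, and $\operatorname{Im}\Sigma>0$ almost surely, with the following property.*

*Let $k\to\infty$ and $\lambda\to E$, and let $G=(TF+V-\lambda)^{-1}$ on $\mathcal R_k$. There are i.i.d. variables $z_1,\dots,z_k$ in the open upper half-plane, depending only on the potential on the ring, whose law has no atoms and converges to that of $z$. With high probability, $\|G\|\le k^2$ and, for all $j,l$,*
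$$G(P_j,P_l)=\delta_{jl}\operatorname{Re}z_j+a_j\bar a_l\big(\kappa+\mathrm i\operatorname{sgn}(j-l)\big)+O(e^{-c\ell}),\tag{6}$$
*for some real $\kappa$ and some $a_j$ with $|a_j|^2=\operatorname{Im}z_j$.*

Suppose that $(TF+V-\lambda)\psi=-\sum_j\sigma_j\delta_{P_j}$ on the ring. In our applications, $\sigma_j$ is the strength of the bond leaving $P_j$ times the value of $\psi$ at its other end. Define the channel amplitudes
$$w_j=-\sum_l\big(\kappa+\mathrm i\operatorname{sgn}(j+\tfrac12-l)\big)\bar a_l\sigma_l,\qquad 0\le j\le k .$$
They are the unique solution of
$$w_j-w_{j-1}=-2\mathrm i\,\bar a_j\sigma_j,\qquad w_0=e^{\mathrm i\Theta}w_k,\qquad e^{\mathrm i\Theta}=\frac{\kappa-\mathrm i}{\kappa+\mathrm i}.\tag{7}$$
By (6), up to a negligible multiple of $\|\sigma\|$,
$$a_jw_{j-1}=\psi(P_j)+z_j\sigma_j,\qquad a_jw_j=\psi(P_j)+\bar z_j\sigma_j .\tag{8}$$
Combining (7) and (8) gives, up to a negligible multiple of $\|\sigma\|^2$,
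$$|w_j|^2-|w_{j-1}|^2=4\operatorname{Im}\big(\overline{\psi(P_j)}\,\sigma_j\big).\tag{9}$$
The right side vanishes if $P_j$ leads to a chain or resonator on which the eigenvalue equation holds. Indeed, $-\bar\sigma_j\psi(P_j)$ is then the quadratic form of a Hermitian matrix.

### C. The phase of a resonator

Write $W_Q$ for the Hamiltonian of an isolated resonator, and $W_Q^\eta=W_Q+\eta\,\delta_o\delta_o^\dagger$. We first show that every chain site is well coupled to the root.

**Lemma 4.** *Let $\lambda\to E$. Let $\eta$ be real, independent of the potential on $Q$, and tight as $k\to\infty$. For the matrix $W_Q^\eta$ and every $\epsilon>0$, we have $\mathbb P(|\psi^y(o)|<N^{-\epsilon})\to0$, uniformly over chain sites $y$.*

*Proof.* Let $y$ lie on the chain at $P_j$, and put $\psi=\psi^y$. Apply section III.B to the small ring, with $\sigma_1=\eta\psi(o)$. The following hold with high probability:

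- the conclusion of Lemma 3;
- $|a_1|,|a_j|\ge1/m$ and $|z_1|,|\eta|\le m$;
- all potentials on $Q$ are at most $m^2$ in modulus;
- the resolvent of $W_Q^\eta$ with the $j$th chain removed has norm at most $m^2$.

Outside that chain, $\psi$ then has norm at most $m^2|\sigma_j|$, so $\|\sigma\|\le m^4|\sigma_j|$. The three-term recursion from $P_j$ to $y$ grows by at most $m^3$ per step. Since $\psi(y)=1$, this gives $|\sigma_j|\ge m^{-3r-3}$.

The right side of (9) vanishes at every port except possibly $P_j$. Going round the ring, all the $|w_l|^2$ therefore agree up to a negligible multiple of $|\sigma_j|^2$. By (7), one of $w_{j-1},w_j$ has modulus at least $|a_j\sigma_j|$. Hence $|w_0|\ge|a_j\sigma_j|/2$. Equation (8) at $P_1$ now gives $|\psi(o)|\ge m^{-5}|\sigma_j|$, and (3) finishes the proof. ∎

Almost surely, $W_Q$ has simple spectrum and no eigenvector vanishes at $o$. For the first claim, the discriminant is a nonzero polynomial in $V$. For the second, by (4) it suffices that $\psi^y(o)\ne0$ almost surely for each fixed $y$ and $\lambda$. This is a rational function of $V$. It is not identically zero, as one sees by sending to infinity all potentials off a shortest path from $o$ to $y$.

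Put $h(\lambda)=-1/(W_Q-\lambda)^{-1}(o,o)$. This function increases between its poles, and $h(\lambda)=\eta$ exactly when $\lambda$ is an eigenvalue of $W_Q^\eta$. For the resonator at port $P_j$ of the main ring, take $z_j$ at energy $E$ and define a continuous increasing phase by
$$e^{\mathrm i\vartheta_j(\lambda)}=\frac{h(\lambda)+\bar z_j}{h(\lambda)+z_j}.$$

**Lemma 5.** *Let $J$ be an interval within $O(1/N)$ of $E$, of length $x/(Np(E))$ with $x>0$ fixed. The increments $X_j$ of $\vartheta_j$ over $J$ are i.i.d., and for every $\epsilon>0$,*
$$k\,\mathbb EX_j\to2\pi x,\qquad k\,\mathbb E[X_j;\,X_j>\epsilon]\to0 .$$
*Consequently, a sum of $\tau k+o(k)$ of them tends to $2\pi\tau x$ in probability.*

*Proof.* We have $\vartheta_j'=2h'\operatorname{Im}z_j/|h+z_j|^2$. So $X_j/2\pi$ is the mean number of eigenvalues of $W_Q^\eta$ in $J$, when $\eta$ has the Cauchy density $\pi^{-1}\operatorname{Im}z_j/|\eta+z_j|^2$. By (4),
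$$\mathbb EX_j=2\pi\sum_{y\in Q}\int_J\mathbb E\,p(v_y^*)\,d\lambda .$$
For a chain site other than the first, $v_y^*-\lambda$ is $t_0^2$ times a sum of at most two diagonal Green functions. By (5), $v_y^*\to E$ in probability. These are all but $o(m)$ sites, which proves the first limit.

For the second, (4) gives
$$\mathbb E[X_j;X_j>\epsilon]\le K\sum_y\int_J\mathbb P\big(X_j|_{v_y=v_y^*}>\epsilon\big)\,d\lambda .$$
It suffices to show that this probability tends to zero uniformly over chain sites $y$ and $\lambda\in J$.

With high probability, $|\psi^y(o)|\ge N^{-1/10}$, and $W_Q^\eta$ with $y$ removed has no eigenvalue within $m^{-2}$ of $\lambda$. Then $\|\psi^y\|\le Km^2$. At $v_y=v_y^*$, the eigenvalue $\lambda$ thus has weight at least $N^{-1/4}$ at $o$. By interlacing, all other eigenvalues are at distance at least $m^{-2}$ from it.

The Green function of $W_Q^\eta$ at $o$ equals $1/(\eta-h)$, and by the above it exceeds $N^{1/2}$ in modulus throughout $J$. So $|h-\eta|\le N^{-1/2}$ on $J$, and $X_j\le4N^{-1/2}/\operatorname{Im}z_j$. This tends to zero in probability.

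The last assertion follows by truncating at $\epsilon$ and applying Chebyshev's inequality. ∎

### D. Joint distribution of the eigenvalues

Fix $n\ge0$, strengths $t_1,\dots,t_n>0$, and $\tau_0,\dots,\tau_n\ge0$ with sum one. Let $A'$ have junctions of these strengths at reserved indices $j_1<\dots<j_n$. They cut $\{1,\dots,k/2\}$ into $n+1$ stretches. Choose them so that stretch $s$ has length $\tau_sk/2+o(k)$ and the number of its resonators tends to infinity. This is possible, also when $\tau_s=0$, because the gaps between squares grow and are $o(k)$.

With $z'$ an independent copy of $z$, put
$$\alpha(t)=\frac{2t\sqrt{\operatorname{Im}z\,\operatorname{Im}z'}}{|1-t^2zz'|}.\tag{10}$$
Since $1-\alpha(t)^2=|1-t^2z\bar z'|^2/|1-t^2zz'|^2$, we have $\alpha(t)<1$ almost surely.

**Proposition 6.** *The points $Np(E)(\lambda_a-E)$ converge in distribution to the set of real $x$ satisfying*
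$$R_n\circ M_n\circ R_{n-1}\circ\cdots\circ M_1\circ R_0\,(1)=1 .\tag{11}$$
*Here $R_s$ is rotation by $\theta_s+2\pi\tau_sx$, and $M_s(\zeta)=(\zeta-\alpha_s)/(1-\alpha_s\zeta)$. The $\theta_s$ are uniform on the circle, $\alpha_s$ has the law of $\alpha(t_s)$, and all these variables are independent.*

*Proof.* **Freezing the main ring.** Fix finitely many values of $x$, and put $\lambda=E+x/(Np(E))$. We must count the negative eigenvalues of $W-\lambda$.

First replace $\lambda$ by $E$ on the sites of the main ring. By section III.A, this changes a count with probability $O(k\ell^2/N)=o(1)$. Next modify the ring block by a Hermitian matrix so that (6), at energy $E$, holds without error. With high probability the ring block and its inverse have norm $O(k^2)$, so the modification is negligible. By (5), it changes no count, with high probability.

The resulting matrix is non-increasing in $x$. Differences of counts are therefore sums of the dimensions of its kernels. Equations (7)–(9) are now exact.

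**The secular equation.** For a kernel vector, a resonator imposes $\psi(P_j)=h(\lambda)\sigma_j$. By (8),
$$w_j=e^{\mathrm i\vartheta_j(\lambda)}w_{j-1}.$$
Since no eigenvector of $W_Q$ vanishes at the root, $w_{j-1}$ determines $\psi$ on the resonator. At an unused reserved port, $w_j=w_{j-1}$.

At a junction between $j$ and $j'=k+1-j$, we have $\sigma_j=t\psi(P_{j'})$ and $\sigma_{j'}=t\psi(P_j)$. As $z_jz_{j'}$ is not a positive real number, (8) determines $(w_j,w_{j'})$ linearly from $(w_{j-1},w_{j'-1})$. This map is unitary by (9). The coefficient of $w_{j-1}$ in $w_{j'}$ is
$$-2\mathrm i\,t\,a_j\bar a_{j'}/(1-t^2z_jz_{j'}),$$
whose modulus is (10) evaluated at $z_j,z_{j'}$.

Now follow the ratio $\zeta_j=w_j/w_{k-j}$, starting from $\zeta_0=e^{\mathrm i\Theta}$. A mirror pair of resonators rotates it by $\vartheta_j+\vartheta_{j'}$. A junction applies an automorphism of the disc that moves $0$ to a point of modulus (10). Such a map is $M_s$ up to rotations on both sides, and those rotations depend only on the main ring. The kernel is one-dimensional if $\zeta_{k/2}=1$, and trivial otherwise.

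**The limit.** By Lemma 5, the total phase of stretch $s$ at $x$, minus its value at $x=0$, tends to $2\pi\tau_sx$ in probability.

Given the main ring, the phases $\vartheta_j(E)$ are independent. The variable $h(E)=v_o^*-v_o$ has density at most $\|p\|_\infty$, and it is tight by the a priori bound. So for each integer $l\ne0$, the conditional mean of $e^{\mathrm il\vartheta_j(E)}$ has modulus at most $1-c_l$, with $c_l>0$, whenever $z_j$ lies in a fixed compact subset of the upper half-plane. For a suitable compact set, the number of such ports in each stretch tends to infinity in probability.

The total phases at $x=0$ thus become independent and uniform, conditionally on the main ring. They absorb $\Theta$ and the rotations at the junctions.

Finally, the argument of $\zeta_{k/2}$ has a continuous increasing lift in $x$, and the counts are its numbers of crossings of $2\pi\mathbb Z$. Its limit at a fixed $x$ is uniform modulo $2\pi$. The counts therefore converge jointly to those of (11). ∎

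For $n=0$, equation (11) describes the picket fence. This proves (ii) for $\beta=\infty$, with the same $A$ for all $E\in I$.

### E. Prescribing the repulsion index

We use the following result.

**Theorem (Killip and Stoiciu [7, Theorem 1.7(ii)]).** *Let $\hat\alpha_0,\hat\alpha_1,\dots$ be independent rotation-invariant variables in the unit disc, with*
$$\mathbb E|\hat\alpha_j|^2=\frac{2}{\beta(j+1)}+o(1/j),\qquad \mathbb E\log^2(1-|\hat\alpha_j|^2)=o(1/j).\tag{12}$$
*For $|u|=1$, define $b_0=u$ and $b_{j+1}=u\,(b_j-\bar{\hat\alpha}_j)/(1-\hat\alpha_jb_j)$. Let $\chi$ be an independent uniform angle. As $n\to\infty$, the solutions $x$ of $b_{n-1}(e^{2\pi\mathrm ix/n})=e^{\mathrm i\chi}$ converge to Sine$_\beta$.*

Their equation is (11) with $n$ stretches of length $1/n$ and $\alpha_s=|\hat\alpha_{s-1}|$. The uniform rotations supply the arguments of the $\hat\alpha_j$ and the angle $\chi$. To obtain the moment conditions (12), we build each $\hat\alpha_j$ from many weak junctions.

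Put $\varrho=\mathbb E\operatorname{Im}z$, so that $0<\varrho\le\pi\|p\|_\infty$. We claim that, as $t\to0$,
$$\alpha(t)^2/t^2\to4\operatorname{Im}z\operatorname{Im}z'\quad\text{in }L^1.\tag{13}$$
Given $\Sigma$ and $\Sigma'$, the convergence is uniform in $v,v'$, because $|z|\le1/\operatorname{Im}\Sigma$ and similarly for $z'$. Moreover,
$$\frac{\alpha(t)^2}{4t^2}=\operatorname{Im}z\,\frac{\operatorname{Im}\Sigma'}{|v'-\Sigma'-t^2z|^2}.$$
Integrating over $v'$ and then $v$ bounds its conditional mean by $(\pi\|p\|_\infty)^2$. Dominated convergence gives (13).

Fix $s>0$. Place $q$ junctions in a row, with $t^2=s/(4\varrho^2q)$ and with $\tau=0$ between them. Their composition is a disc automorphism independent of $x$. Since it is flanked by uniform rotations, only the modulus $\alpha^{(q)}$ of the image of $0$ matters.

By (13), there are $\epsilon_q\to0$ such that replacing every $\alpha>\epsilon_q$ by zero changes the composition with probability $o(1)$ and leaves $\mathbb E\alpha^2\sim s/q$. Make this replacement. The quantity $\xi=(1+\alpha^2)/(1-\alpha^2)$ is the hyperbolic cosine of the hyperbolic distance from $0$ to $\alpha$. Composing two maps through a uniform rotation $\theta$ gives
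$$\xi=\xi_1\xi_2+\sqrt{(\xi_1^2-1)(\xi_2^2-1)}\,\cos\theta .$$
By the addition theorem, the mean of each Legendre polynomial $\mathsf P_l(\xi)$ is multiplicative under composition. As $\mathsf P_l'(1)=l(l+1)/2$,
$$\mathbb E\,\mathsf P_l(\xi^{(q)})=\Big(1+\frac{l(l+1)s+o(1)}q\Big)^q\to e^{l(l+1)s}.$$
The case $l=3$ gives tightness and uniform integrability of the squares. Along a subsequence, $\xi^{(q)}$ therefore converges to some $\hat\xi$ with $\mathbb E\hat\xi=e^{2s}$ and $\mathbb E(3\hat\xi^2-1)/2=e^{6s}$. For small $s$,
$$\mathbb E(\hat\xi-1)=2s+O(s^2),\qquad \mathbb E(\hat\xi-1)^2=O(s^2).$$
The corresponding modulus satisfies $\hat\alpha^2=(\hat\xi-1)/(\hat\xi+1)$ and $-\log(1-\hat\alpha^2)\le(\hat\xi-1)/2$. Hence
$$\mathbb E\hat\alpha^2=s+O(s^2),\qquad \mathbb E\log^2(1-\hat\alpha^2)=O(s^2).$$
Taking $s=2/(\beta(j+1))$ for the $j$th group gives (12).

**Proof of (ii).** We have shown that, for $0<\beta<\infty$, Sine$_\beta$ is a limit of processes (11) with $\max_st_s\to0$. The same holds for $\beta=0$, because Sine$_\beta$ tends to the Poisson process as $\beta\to0$ [17].

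Convergence in distribution of point processes is metrizable. We may therefore apply Proposition 6 and move along this sequence of junction configurations sufficiently slowly as $k\to\infty$. Moving slowly also keeps the number of nonzero entries of $A'$ below $\omega_N$, and $\|A'\|=\max_st_s\to0$. ∎

## IV. Consequences for the single parametric formulation

### A. Extent of the eigenfunctions

**Proof of (iii).** It suffices to treat a fixed configuration of junctions. The diagonal choice above can then be slowed further to accommodate countably many pairs $\epsilon,R$.

By (4), the quantity in (iii) is at most
$$\|p\|_\infty\sum_y\int_{|\lambda-E|\le R/N}\mathbb P\big(\|\psi^y\|^2<N^{1-\epsilon}\big)\,d\lambda .$$
Put $k'=\lfloor k/\log k\rfloor$. All but $o(N)$ sites $y$ are chain sites in a resonator whose port $P_j$ is more than $k'$ ports from every junction. We show that the probability tends to zero uniformly for these $y$.

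Eliminating all sites outside that resonator adds a real term $\eta$ at its root. This term is independent of the resonator and tight by (5). Apply Lemma 4, and Lemma 3 to the main ring at energy $\lambda$. With high probability,
$$|\sigma_j|\ge N^{-\epsilon/4},\qquad |a_j|\ge N^{-\epsilon/8}.$$
We may assume $\|\psi^y\|^2<N$, so the errors in (8) and (9) are negligible.

One of $w_{j-1},w_j$ has modulus at least $|a_j\sigma_j|$. By (9), this modulus persists across the next $k'$ ports on its side. With high probability, at least half of the $k'$ ports on each side have $z_l$ in a fixed compact subset of the upper half-plane. At each such port on the chosen side, (8) gives
$$|\psi^y(P_l)|^2+|\sigma_l|^2\ge c|a_j\sigma_j|^2 .$$
Here $\sigma_l$ is zero or the value of $\psi^y$ at a root. Summing over these ports yields $\|\psi^y\|^2\ge ck'N^{-3\epsilon/4}\ge N^{1-\epsilon}$. This completes the proof of Theorem 1. ∎

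### B. The complexity parameter

**Proof of Corollary 2.** Apply Theorem 1 with $p(v)=e^{-v}\mathbf 1_{v>0}$ and a fixed $E>0$. Write $\tilde A=A+A'$, whose diagonal vanishes. Choose a constant $e_0^2\ge1+\max_x\sum_y|\tilde A_{xy}|$.

For each bond $\{x,y\}$, give $B$ the column
$$|\tilde A_{xy}|^{1/2}\,\delta_x+|\tilde A_{xy}|^{-1/2}\,\tilde A_{yx}\,\delta_y .$$
Use a zero column for each unused junction. For each site $x$, add the column $(e_0^2-\sum_y|\tilde A_{xy}|)^{1/2}\delta_x$. Then $\nu\asymp N$ and $CC^\dagger=e_0^2+W$.

The positive levels of $H$ are $\sqrt{e_0^2+\lambda_a}$, so (ii) gives Sine$_\beta$ at $e=\sqrt{e_0^2+E}$. Half the weight of the corresponding eigenfunction lies on the first block, where it is proportional to $\psi_a$. So (iii) gives the claim about the occupied volume.

The ensemble complexity parameter of [1] is
$$Y=-\frac1{2M\gamma}\ln\prod{}'\,|1-2\gamma h_{kl;s}|\,|b_{kl;s}|^2+\text{const}.$$
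Here $h$ and $b$ are the variances and means of the real components of $C$. The product runs over the $M$ nonzero factors, and we take $\gamma=1/4$ as in [1].

In our case $M=2N(N+\nu)+O(N)$. The variances contribute $2N\ln(3/4)$ to the logarithm. The means contribute $(2+o(1))N\ln t_0$, which is of order $-N\log\log N$. The junctions change these contributions by $o(N)$ if they are introduced slowly enough. Thus $Y-Y_0=N^{-1+o(1)}$, with leading term independent of $\beta$. This holds whether $Y_0$ refers to the Poisson ensemble $B=0$ or to the noiseless matrix $D=0$. ∎

The spectral complexity parameter of [1] is $\Lambda_e=(Y-Y_0)/\Delta_{loc}^2$. Here $\Delta_{loc}$ is the mean spacing times the ratio of the total volume to the localization volume. Taking the latter to be the occupied volume, we obtain
$$\Lambda_e=N^{1+o(1)}\qquad\text{for every }\beta\in[0,\infty].$$
This is the same power of $N$ as for the chiral GUE scaled to have bounded spectrum.

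All our ensembles arise from one Poisson ensemble by switching on the means, and the formulation assigns all of them to its GUE endpoint. That prediction is correct only for $\beta=2$. We note that [1] often estimates the localization volume by the inverse participation ratio. We have bounded the occupied volume and make no claim about that ratio.

## V. Conclusion

Symmetry, variances, level density and the exponent of the occupied volume do not restrict the repulsion index at all. In particular, the GUE is not the most rigid statistics available at fixed disorder, even for bounded hopping of finite range in the plane. A single parameter theorem would need further hypotheses on the means or on the geometry.

Two features of Theorem 1 cannot be improved. First, $\omega_N$ must diverge. A perturbation of bounded rank changes interval counts by a bounded amount, while Sine$_\beta$ with $\beta<\infty$ has arbitrarily long empty intervals with positive probability [14]. Second, $T$ cannot be arbitrarily small relative to the disorder, since the eigenfunctions would then be exponentially localized [16].

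Our construction uses complex nonzero means, $\nu\asymp N$, energies away from zero and specially shaped domains. It does not address real ensembles, ensembles with zero means, or the four families simulated in [1].

## Appendix A: The disordered half-plane

Here $|x-y|=|x_1-y_1|+|x_2-y_2|$. Constants do not depend on $T$, on the set $\Lambda$ below, or on $\lambda$ in a bounded neighbourhood of $I$.

**The clean Green function.** With $R=S-1+\cos q$,
$$F(q)^2=\sin^2q+\mathrm{diag}(RR^\dagger,R^\dagger R).$$
So $F(q)$ is invertible for real $q\notin\pi\mathbb Z$, and also at $q=\pi$, where $R=S-2$. At $q=0$ we have $F(0)^2=1-uu^\dagger$ with $u=(\delta_0,0)$, and $u^\dagger F'(0)u=1$.

By analytic perturbation theory, there is $\mu>0$ such that the only singularity of $F(q)^{-1}$ in $|\operatorname{Im}q|\le3\mu$, modulo $2\pi$, is a simple pole at $0$ with residue $uu^\dagger$. Define
$$G_0^\pm(x,y)=\frac1{2\pi T}\int_{-\pi\mp\mathrm i\mu}^{\pi\mp\mathrm i\mu}e^{\mathrm iq(x_1-y_1)}F(q)^{-1}(x',y')\,dq ,$$
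where $x',y'$ are the remaining coordinates. Let $\phi_0$ equal $(2T)^{-1/2}$ on the edge sites $(x_1,0,1)$ and zero elsewhere. Then
$$TFG_0^\pm=1,\qquad G_0^-=(G_0^+)^\dagger,\qquad G_0^+-G_0^-=2\mathrm i\,\phi_0\phi_0^\dagger,\qquad F\phi_0=0 .$$

Use the contour $\operatorname{Im}q=-\mu$ if $x_1\ge y_1$, and $\operatorname{Im}q=-3\mu$ otherwise. On these contours $F(q)$ is banded with uniformly bounded inverse, so the inverse decays exponentially in $|x_2-y_2|$. Hence, for some $c_0>0$,
$$|G_0^+(x,y)|\le KT^{-1}e^{2\mu(x_1-y_1)-2c_0|x-y|}.\tag{A1}$$

**Finitely many potentials.** For a finite set $\Lambda$, let $U=\mathbf 1_\Lambda(V-\lambda)$. The determinants of $1+G_0^\pm U$ on $\Lambda$ are nonzero polynomials in $U$. Almost surely we may therefore define $G^\pm_\Lambda$ by
$$G_\Lambda^\pm=G_0^\pm-G_0^\pm UG_\Lambda^\pm=G_0^\pm-G_\Lambda^\pm UG_0^\pm .$$
Then $(TF+U)G_\Lambda^\pm=1$ and $G_\Lambda^-=(G_\Lambda^+)^\dagger$. With $\phi_\Lambda=(1-G_\Lambda^+U)\phi_0$, we have $(TF+U)\phi_\Lambda=0$ and
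$$G_\Lambda^+-G_\Lambda^-=(1-G_\Lambda^+U)(G_0^+-G_0^-)(1-UG_\Lambda^-)=2\mathrm i\,\phi_\Lambda\phi_\Lambda^\dagger .\tag{A2}$$

**Fractional moments.** We claim that, for large $T$,
$$\mathbb E|G_\Lambda^+(x,y)|^{1/4}\le K\big(T^{-1}e^{2\mu(x_1-y_1)-c_0|x-y|}\big)^{1/4}.\tag{A3}$$

For every complex $\zeta$, the assumptions on $p$ give
$$\mathbb E|U_u-\zeta|^{-1/4}\ge c(1+|\zeta|)^{-1/4},\qquad \mathbb E|U_u-\zeta|^{-1/2}\le K(1+|\zeta|)^{-1/2}.$$
For the second bound with $|\zeta|$ large, note that the event $|U_u-\zeta|<|\zeta|/2$ has probability $O(1/|\zeta|)$. Since $p$ is bounded, it contributes $O(|\zeta|^{-1/2})$.

As a function of $U_u$, the entry $G_\Lambda^+(u,y)$ has the form $a/(1+bU_u)$. Cauchy–Schwarz therefore gives
$$\mathbb E|U_uG_\Lambda^+(u,y)|^{1/4}\le K\,\mathbb E|G_\Lambda^+(u,y)|^{1/4}.$$
So $f(x)=\mathbb E|G_\Lambda^+(x,y)|^{1/4}$ satisfies
$$f(x)\le|G_0^+(x,y)|^{1/4}+K\sum_{u\in\Lambda}|G_0^+(x,u)|^{1/4}f(u).\tag{A4}$$
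Each $f(u)$ is finite. Indeed, $G_\Lambda^+(u,y)$ is a ratio of polynomials of degree at most one in each potential. Such a polynomial has a finite moment of order $1/2$ and, if it is nonzero, of order $-1/2$, by induction on the number of variables.

Divide (A4) by $e^{(2\mu(x_1-y_1)-c_0|x-y|)/4}$ and take the maximum over $x\in\Lambda$. By (A1) and the triangle inequality, the sum contributes at most $KT^{-1/4}$ times that maximum. For large $T$ it can be absorbed. This proves (A3) on $\Lambda$, and then everywhere by (A4).

**The variable $z$.** Write $0$ for the site $(0,0,1)$. Let $z^{(\ell)}(\lambda)=G_\Lambda^+(0,0)$ for $\Lambda=\{|x_1|\le2\ell,\ x_2\le\ell\}$. By (A2), its imaginary part is $|\phi_\Lambda(0)|^2$. This is almost surely positive, because $\phi_\Lambda(0)$ is a rational function of $U$ that is nonzero at $U=0$. Also $1/z^{(\ell)}-v_0$ does not depend on $v_0$, so the law of $z^{(\ell)}$ has no atoms.

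The resolvent identity, (A3) and Hölder's inequality give
$$\mathbb E|z^{(\ell+1)}-z^{(\ell)}|^{1/12}\le Ke^{-c\ell},$$
since the factors $e^{2\mu(\cdot)}$ cancel around a closed loop. So $z^{(\ell)}(E)$ converges almost surely to a limit $z$. The bound is uniform in $\lambda$, and for fixed $\ell$ the function $z^{(\ell)}$ is almost surely continuous at $E$. Hence $z^{(\ell)}(\lambda)\to z$ in probability as $\ell\to\infty$ and $\lambda\to E$.

It remains to show that $\operatorname{Im}z>0$ almost surely. The estimate of the sum in (A4) gives $\mathbb E|z-G_0^+(0,0)|^{1/4}\le KT^{-1/2}$. As $\operatorname{Im}G_0^+(0,0)=1/(2T)$,
$$\mathbb P(\operatorname{Im}z=0)\le KT^{-1/4}<1$$
for large $T$.

Each $z^{(\ell)}$ is a fractional linear function of any one potential $v_u$. Normalizing the coefficients and passing to a subsequence shows that the same is true of $z$, almost everywhere. The imaginary part of such a function on the real line vanishes either identically or at finitely many points. So the event $\{\operatorname{Im}z=0\}$ is almost surely unaffected by resampling any one potential, and hence any finite number of them. By the zero–one law, its probability is zero.

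Finally, $\Sigma=v_0-1/z$ is a limit of variables independent of $v_0$, and $\operatorname{Im}\Sigma>0$.

## Appendix B: The Green function of a ring

We complete the proof of Lemma 3. Extend the potential periodically in $x_1$. Let $G_j$ and $\phi_j$ denote $G^+_{\Lambda_j}$ and $\phi_{\Lambda_j}$ for the windows
$$\Lambda_j=\{|x_1-j\ell|\le2\ell,\ x_2\le\ell\}.$$
Put $z_j=G_{5j}(P_j,P_j)$. The windows $\Lambda_{5j}$ are disjoint on the ring, so these variables are i.i.d. copies of $z^{(\ell)}(\lambda)$.

By (5), (A3) and a union bound, the following hold with high probability. First, $\|G\|\le k^2$, $|U|\le k^2$ and $\operatorname{Im}z_1\ge1/k$. Second,
$$|G_j(x,y)|\le k^Ke^{2\mu(x_1-y_1)-c_0|x-y|}\tag{B1}$$
for all $j$, whenever $x_1,y_1$ are within $3\ell$ of $j\ell$ and $x_2,y_2\le\ell+1$. Third, (B1) also holds when the edge sites are deleted from $\Lambda_j$. We work on this event and in these ranges of $x,y$.

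**Local structure.** Deleting the edge sites from $\Lambda_j$ turns $\phi_j$ into $\phi_0$, which vanishes off the edge. We have $|\phi_j(x)|^2=\operatorname{Im}G_j(x,x)$. Comparing the two Green functions by the resolvent identity and (B1) therefore gives
$$|\phi_j(x)|\le k^Ke^{-c_0x_2}.\tag{B2}$$
Using (B1) when $x_1\le y_1$, and (A2) with (B1) for the reversed pair when $x_1>y_1$, we obtain
$$G_j(x,y)=2\mathrm i\,\mathbf 1\{x_1>y_1\}\,\phi_j(x)\overline{\phi_j(y)}+O\big(k^Ke^{-c_0|x-y|}\big).\tag{B3}$$
In particular, $|G_j(x,y)|\le k^K$.

**Gluing the windows.** Let $x,y$ lie in the strip $j\ell-1\le x_1\le(j+1)\ell+1$. Then
$$G_j(x,y)-G_{j+1}(x,y)=\sum_{u\in\Lambda_j\triangle\Lambda_{j+1}}\pm\,G_j(x,u)\,(v_u-\lambda)\,G_{j+1}(u,y).$$
Each $u$ lies at least $\ell-1$ to the left or to the right of the strip. By (B3), one of the two Green functions in each term is negligible, and so is the whole sum.

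By (A2), $\phi_j\phi_j^\dagger-\phi_{j+1}\phi_{j+1}^\dagger$ is negligible on the strip. For any vectors $\phi,\phi'$,
$$\min_\chi\|\phi-e^{\mathrm i\chi}\phi'\|^2\le\|\phi\phi^\dagger-\phi'\phi'^\dagger\|_{\rm tr}.$$
So $\phi_j$ and $\phi_{j+1}$ agree on the strip up to a phase and a negligible error.

Choose these relative phases periodically in $j$. Define $\Phi$ on $j\ell\le x_1<(j+1)\ell$ to be $\phi_j$ times the accumulated phase. Then $\Phi(x_1+L,\cdot)=e^{\mathrm i\Theta}\Phi(x_1,\cdot)$ for some real $\Theta$. The function $\Phi$ solves $(TF+V-\lambda)\Phi=0$ on $x_2\le\ell$ up to a negligible error. By (B2), truncation at $x_2=\ell$ costs only a further negligible error. Put $a_j=\Phi(P_j)$, so that $|a_j|^2=\operatorname{Im}z_j$.

**Closing the ring.** Use the fundamental domain $2\ell\le x_1<L+2\ell$. As a vector on the ring, $\Phi$ satisfies
$$\|(TF+V-\lambda)\Phi\|\le k^K|1-e^{\mathrm i\Theta}|+O(e^{-c\ell}).$$
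Since $\|G\|\le k^2$ and $\|\Phi\|^2\ge1/k$, this forces $|1-e^{\mathrm i\Theta}|\ge k^{-K}$. Hence $\kappa=-\cot(\Theta/2)$ is at most $k^K$ in modulus, and $\kappa-\mathrm i=(\kappa+\mathrm i)e^{\mathrm i\Theta}$.

For the port $y=P_l$, define
$$\Psi(x)=(\kappa-\mathrm i)\,\Phi(x)\bar a_l+\begin{cases}0,&x_1<y_1-\ell/2,\\ G_{5l}(x,y),&|x_1-y_1|\le\ell/2,\\ 2\mathrm i\,\Phi(x)\bar a_l,&x_1>y_1+\ell/2.\end{cases}$$
By (B3), the three pieces match up to negligible errors, and $\Psi$ is negligible near $x_2=\ell$. By the choice of $\kappa$, it also matches across the ends of the fundamental domain.

Thus $(TF+V-\lambda)\Psi-\delta_y$ is negligible on the ring. As $\|G\|\le k^2$, so is $\Psi-G\delta_y$. Evaluating $\Psi$ at the ports gives (6). ∎

## References

[1] T. Mondal and P. Shukla, *Spectral statistics of multi-parametric Gaussian ensembles with chiral symmetry*, arXiv:2004.12125.

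[2] *Generalized Wishart processes: a complexity parameter formulation*, arXiv:2612.19780.

[3] N. Minami, Commun. Math. Phys. **177**, 709 (1996).

[4] C. Sadel, *GOE statistics for Anderson models on antitrees and thin boxes in $\mathbb Z^3$ with deformed Laplacian*.

[5] OpenAI, *Fixed-energy universality for weak Anderson disorder on random regular graphs*, preprint (2026).

[6] F. Yang and J. Yin, arXiv:2612.36895.

[7] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); arXiv:math-ph/0608002.

[8] E. Kritchevski, B. Valkó and B. Virág, Commun. Math. Phys. **314**, 775 (2012); S. Kotani and F. Nakano, *Level statistics of one-dimensional Schrödinger operators with random decaying potential* (2014).

[9] F. Nakano, arXiv:1312.6901.

[10] N. Macris, arXiv:math-ph/0206045.

[11] X.-L. Qi, Y.-S. Wu and S.-C. Zhang, Phys. Rev. B **74**, 085308 (2006).

[12] M. Aizenman, Rev. Math. Phys. **6**, 1163 (1994).

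[13] A. LeClair, J. M. Román and G. Sierra, Phys. Rev. B **69**, 020505 (2004); V. Motamarri, A. Gorsky and I. Khaymovich, arXiv:2112.05066; A. Gorsky and I. Liubimov, arXiv:2510.20758.

[14] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).

[15] F. Wegner, Z. Phys. B **44**, 9 (1981).

[16] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993); see also M. Aizenman and S. Warzel, *Random Operators* (AMS, 2015).

[17] R. Allez and L. Dumaz, *From Sine kernel to Poisson statistics*, Electron. J. Probab. **19** (2014).
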